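# The price of adaptive input design for FIR systems in unknown colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under regularity conditions, adaptive input design reaches the accuracy of the optimal input when the system is fixed and the experiment length $N$ tends to infinity. This paper determines how much of that property can hold uniformly over noise models. We take an FIR plant with Gaussian ARMA$(p_c,p_d)$ noise, initially at rest, bound the input energy, and compare adaptive schemes with an oracle that knows the noise model. In the worst case over systems and over linear functions of the plant parameters, the best ratio of mean-square errors has exact order $(\log N)^{2\lfloor\min(p_c,p_d)/2\rfloor}$. We then take a single gain in arbitrary stationary Gaussian noise and allow the adaptive experiment a length $T\ge1100N$, with the same energy. At confidence level $0.9$ the best ratio is $\exp(\Theta(\sqrt{N\log N/T}))$, up to constant factors. The lower bounds hold even if the noise model is revealed to the estimator after the experiment.

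## I. Introduction

Identification experiments are expensive, and a well chosen input can shorten them considerably. When the noise is colored, the saving comes in part from exciting the plant where the noise is weak. These frequencies are seldom known beforehand, so they must be found during the experiment.

Adaptive input design does this by computing the input from the data collected so far. An early scheme is given in [1], and ARX systems are analyzed in [2]. Huang, Hjalmarsson and Gerencsér [3] treat general single-input single-output systems. Under stability, identifiability and regularity conditions, they show that a certainty equivalence scheme has the same limiting distribution as an experiment designed with knowledge of the system.

That result is pointwise: the system is fixed first and the experiment is then made long. A user has to fix the length without knowing the system, which raises three questions.

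- (i) Can one adaptive scheme stay within a constant factor of the oracle for all noise models of a given order?
- (ii) If not, what is the smallest possible loss?
- (iii) How much longer must the experiment be to remove the loss when no order is known?

Finite-sample bounds for active identification are given in [4]–[6]. They concern a fully observed state driven by white noise, so no noise spectrum has to be learned. With known noise, the optimal input for a single gain is an extreme eigenvector of the noise covariance matrix, and the classical theory of Toeplitz forms applies [7]. We know of no earlier bounds, upper or lower, that answer (i)–(iii).

We answer (i) and (ii) for FIR plants with Gaussian ARMA$(p_c,p_d)$ noise started from rest. A bounded loss is possible if and only if $\min(p_c,p_d)\le1$. Otherwise the loss is a power of $\log N$, which we determine together with its dependence on the stability margin of the noise zeros. We answer (iii) for a single gain in stationary Gaussian noise, at a fixed confidence level. With equal energy, a bounded loss needs a length of order $N\log N$. With equal average power, matching the oracle needs a length of order $N\log N/(\log\log N)^2$. Both lengths are also sufficient.

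The obstruction is a narrow notch in the noise spectrum. The oracle can use it, but the data do not show where it is.

Several of our tools are borrowed. The notch is a variant of the standard all-pass notch filter [8], and the testing inequalities are classical [9]. A logarithmic cost for an unknown location is familiar from multiscale scanning [10], [11]. Our first algorithm selects frequencies by the maximal determinant rule of [12]. Our second uses minimum-output filters in the manner of Capon [13]. Its analysis convolves two candidate filters, a device from structure-blind denoising [14], [15], where the signal is structured and the noise is white.

Section II describes the system, and Section III defines the price of adaptation. Section IV states the results, and Section V gives the algorithms that attain them. An illustration and conclusions follow in Sections VI and VII. The proofs are in the appendices.

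*Notation:* $|\cdot|$ is the Euclidean norm or the size of a set, and $q^{-1}$ is the backward shift. For a finite sequence $w$ we write $\tilde w(\nu)=\sum_t w_te^{-it\nu}$. Distances between frequencies are taken modulo $2\pi$. The letters $c,K$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Ky$. Constants are absolute, except in Theorem 4.2, Algorithm 5.1 and Appendix B, where they depend only on the model orders.

## II. System and input signal

Consider

$$y_t=\sum_{l=1}^{p_b}b_lu_{t-l}+v_t,\qquad t\ge1,\tag{1}$$

where $\theta=(b_1,\dots,b_{p_b})^\top\in\mathbb R^{p_b}$ is unknown and $u_t=0$ for $t<0$. We use two alternative assumptions on the noise.

**Assumption 1.** $v=H(q)e$ with $H=C/D$. Here $C$ and $D$ are real polynomials in $q^{-1}$ with constant term one and degrees at most $p_c$ and $p_d$. Their zeros lie in $|z|<1$, and those of $C$ also lie in $|z|\le1-\delta$, where $0\le\delta\le1/2$. The $e_t$, $t\ge1$, are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $e_t=0$ for $t\le0$.

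**Assumption 2.** $p_b=1$, and $v$ is any zero-mean stationary Gaussian sequence.

Assumption 1 is the model of [3] with an FIR plant and Gaussian innovations. When $p_b=1$ we write $b=b_1$.

An *adaptive scheme of length $T$* consists of an input generator and an estimator. The generator chooses $u_t$, $0\le t<T$, as a measurable function of $y_1,\dots,y_t$ and an independent random seed. The estimator $\hat\theta$ uses the seed and $y_1,\dots,y_T$. For every system under consideration we require

$$\mathbb E\sum_{t<T}u_t^2\le1.\tag{2}$$

**Remark 2.1.** Replacing the budget in (2) by $\mathcal E$ rescales $\theta$ and divides all squared errors by $\mathcal E$. An average power constraint is therefore covered. Our algorithms satisfy the energy bound on every realization.

## III. Oracle accuracy and the price of adaptation

Let $R_N$ be the covariance matrix of $(v_1,\dots,v_N)$, and let $\lambda_N$ be its smallest eigenvalue. The oracle knows $R_N$ and uses the best input for each linear function $a^\top\theta$. Its variance is

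$$V_N(a)=\inf w^\top R_Nw,\tag{3}$$

where the infimum is over deterministic inputs with $|u|\le1$ and vectors $w\in\mathbb R^N$ such that $w^\top y$ is unbiased for $a^\top\theta$.

If $p_b=1$, then $V_N(1)=\lambda_N$. For a fixed system under Assumption 1, $\lambda_N$ tends to $\min_\omega\sigma^2|H(e^{i\omega})|^2$, which is the usual asymptotic benchmark.

Under Assumption 1 we define the price of adaptation as

$$\Pi_N=\inf\ \sup_{\theta,H,\sigma}\ \sup_{a\ne0}\ \frac{\mathbb E\,(a^\top(\hat\theta-\theta))^2}{V_N(a)},$$

where the infimum is over adaptive schemes of length $N$.

Under Assumption 2 we define $\Pi(N,T)$ as the infimum of the numbers $M$ for which some adaptive scheme of length $T$ satisfies

$$\mathbb P\big(|\hat b-b|^2\le M\lambda_N\big)\ge0.9$$

for every $b$ and every noise process.

## IV. Accuracy analysis

All our lower bounds come from one construction.

**Theorem 4.1.** Let $p_b=1$, let $N$ exceed an absolute constant, and let $T\ge N$, $0\le\delta\le1/2$ and $0\le r<N$, with $r$ an integer. Consider noise filters as in Assumption 1 with $p_c=p_d=2r$ and $\sigma=1$, either all started from rest or all in stationarity. For every input generator of length $T$ satisfying (2), there is such a filter with the following properties.

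(a) With $K_0=14400$, and with the right side read as $1$ when $r=0$,

$$\lambda_N\le\left(\frac{K_0\,r\,(r+N\delta)\,T}{N\log N}\right)^{2r}.$$

(b) Every estimator, including one that knows the filter, satisfies

$$\max_{b\in\{0,1/16\}}\mathbb P_b\big(|\hat b-b|\ge1/32\big)\ge1/4.$$

*Proof:* See Appendix A.

For fixed orders the resulting bound is sharp.

**Theorem 4.2.** Let Assumption 1 hold and put $r=\lfloor\min(p_c,p_d)/2\rfloor$. There are $c,K,N_0$, depending only on $p_b,p_c,p_d$, such that for all $N\ge N_0$ and $0\le\delta\le1/2$,

$$c\left(1+\frac{\log N}{1+N\delta}\right)^{2r}\le\Pi_N\le K\left(1+\frac{\log N}{1+N\delta}\right)^{2r}.$$

The upper bound is attained by Algorithm 5.1, which uses neither $\delta$ nor $\sigma$.

*Proof:* See Appendix B.

**Remark 4.1.** There is no conflict with [3], where the parameter set, and hence a margin $\delta>0$, is fixed as $N$ grows. For $r\ge1$ and small $\delta$, Theorem 4.2 shows that the price stays bounded only from lengths of order $\delta^{-1}\log(1/\delta)$ onward. This exceeds the predictor time constant $\delta^{-1}$ by a logarithmic factor.

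Letting $r$ grow in Theorem 4.1 gives a loss larger than every power of $\log N$. Up to the constant in the exponent and a constant factor in the length, no stationary Gaussian noise is worse.

**Theorem 4.3.** Let Assumption 2 hold. There are absolute constants $c,K,N_0$ such that for $N\ge N_0$ and $T\ge1100N$,

$$c\exp\left(c\sqrt{\frac{N\log N}{T}}\right)\le\Pi(N,T)\le K\exp\left(K\sqrt{\frac{N\log N}{T}}\right).$$

The lower bound holds for all $T\ge N$. The upper bound is attained by Algorithm 5.2.

*Proof:* See Appendix C.

**Remark 4.2.** The upper bound needs no mixing condition and no bound on the dynamic range of the spectrum. Spectral lines and gaps are allowed. The price is bounded exactly when $T$ is at least of order $N\log N$. By Theorem 4.1 with $r=1$ and $\delta=0$, this length is already necessary for ARMA$(2,2)$ noise.

If power is limited rather than energy, a longer experiment also has more energy.

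**Corollary 4.1.** Under Assumption 2, give the oracle length and energy $N$, and give the adaptive scheme length and energy $T$. The least $T$ for which some scheme guarantees $\mathbb P(|\hat b-b|^2\le\lambda_N/N)\ge0.9$, for all $b$ and all noise processes, is of exact order $N\log N/(\log\log N)^2$ as $N\to\infty$.

*Proof:* See Appendix C.

## V. Adaptive input design

Both algorithms first record the noise with zero input and then apply sinusoids. Minimizers and ties are chosen measurably. We make no claim about computational cost.

### A. Noise of known order

Put $p=p_c+p_d$, $\rho=1-1/N$ and $B_\theta(\omega)=\sum_lb_l\rho^le^{-il\omega}$. Let $m_0$ and $m_1$ be the least powers of two that are at least $128+8p+p_b$ and $4\log N$, respectively. Let $n=(4p+6)n_0$, where $n_0$ is the largest power of two for which $n+p_bm_0(n+p_b)\le N$. Thus $n_0\asymp N$.

We use the frequencies $\omega_j=\pi(j-\frac12)/n_0$, $1\le j\le n_0$. The taper $f$ is the unit vector proportional to $\sin^{2p+2}(\pi t/n)$, $1\le t\le n$.

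A *cell* is a dyadic block $I$ of $\{1,\dots,n_0\}$ with $|I|\ge m_0$. Its *arc* is the union of the intervals $[\pi(j-1)/n_0,\pi j/n_0]$, $j\in I$. We write $I^{(i)}$ for the cell of size $2^i|I|$ containing $I$. We fix a set $F(I)$ of $m_0$ indices in $I$ with spacing $|I|/m_0$. The constants $\gamma$ and $k$ below are specified in Appendix B.

**Algorithm 5.1.**

1) *Record.* Apply zero input for $n$ steps and compute $Z_j=\sqrt2\sum_{t\le n}f_t\cos(\omega_jt)\rho^ty_t$. Let $\hat\Lambda(I)$ be the lower median of $\{Z_j^2:j\in I\}$.

2) *Mark.* Call $I$ marked if it is the first or last cell of its size, or if $\hat\Lambda(I^{(k)})>\gamma\hat\Lambda(I)$.

3) *Refine.* Start with all cells of size $m_1$. Split a cell $I$ with $|I|>m_0$ into its halves if one of $I^{(0)},\dots,I^{(pk)}$ is marked, and repeat. The cells encountered are called *visited*. Those left unsplit are the *leaves*.

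4) *Select.* Consider the linear forms $\theta\mapsto B_\theta(\omega_j)/\hat\Lambda(I)^{1/2}$, where $I$ is a leaf and $j\in F(I)$. Choose $p_b$ of them whose determinant has maximal modulus. Let $\mathcal I$ be the set of leaves that occur in this choice.

5) *Excite.* For each $I\in\mathcal I$ and $j\in F(I)$ in turn, apply $u_t=\rho^{-t}\cos(\omega_jt)/(4\sqrt N)$ for $n+p_b$ steps. If the last $n$ outputs of this burst occur at times $\tau+1,\dots,\tau+n$, put
$$\hat B_j=\frac{8\sqrt N}{\sum_tf_t}\sum_{t=\tau+1}^{\tau+n}f_{t-\tau}e^{-i\omega_jt}\rho^ty_t.$$

6) *Estimate.* Let $Q_I(\vartheta)$ be the $(p+1)$th largest of the numbers $|\hat B_j-B_\vartheta(\omega_j)|^2/\hat\Lambda(I)$, $j\in F(I)$. Let $\hat\theta$ minimize $\max_{I\in\mathcal I}Q_I(\vartheta)$.

Since $\rho^{-N}\le4$, the input satisfies $|u_t|\le N^{-1/2}$.

### B. Arbitrary stationary noise

The parameters are now

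$$J=\min\Big\{\Big\lfloor\frac T{1100N}\Big\rfloor,\lceil\log N\rceil\Big\},\qquad s=\Big\lceil\sqrt{(\log N)/J}\Big\rceil,\qquad m=sJ,$$

$$n=2N,\qquad L=128Jn,\qquad\ell=L+2n-2,\qquad\ell'=L+2\ell-2.$$

Then $\ell+\ell'\le T$. Put $A=e^{K_1s}$, with the absolute constant $K_1$ specified in Appendix C.

The grid points are $\nu_j=\pi(2j-1)/L$, $1\le j\le L/2$. They are the midpoints of $L/2$ equal subintervals of $[0,\pi]$. A *band* is a union of $2m$ consecutive subintervals. For a filter $w$ and a finite record $x$, let $w*x$ consist of those outputs $\sum_lw_lx_{t-l}$ that use only entries of the record.

**Algorithm 5.2.**

1) *Record.* Apply zero input for $\ell$ steps.

2) *Find a quiet filter.* On this record, minimize $|w*y|$ over $w\in\mathbb C^n$ and $\omega\in[0,\pi]$, subject to $|w|\le1$ and $|\tilde w(\omega)|^2\ge n/4$. Call the solution $(w^1,\omega^1)$.

3) *Select.* Take a band containing $\omega^1$. Let $\hat S$ index the $m$ grid points of this band where $|\tilde w^1|$ is largest. Draw $j$ uniformly from $\hat S$.

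4) *Excite.* Apply $u_{t-1}=x_t:=\cos(\nu_jt)/\sqrt{\ell'}$ for $\ell<t\le\ell+\ell'$.

5) *Estimate.* On the second record, minimize $|w*(y-\beta x)|$ over $\beta\in\mathbb R$ and $w\in\mathbb C^\ell$, subject to $|w|\le1$ and $|\tilde w(\nu_j)|\ge\sqrt L/(3A)$. Let $\hat b$ be the minimizing $\beta$.

## VI. Illustration: $\mathcal L_2$-gain estimation

The two examples in [3] are FIR plants with $(p_c,p_d)=(0,3)$ and $(1,0)$. Both have $r=0$, so their price is bounded uniformly over the noise parameters.

The smallest structure with an unbounded price has one gain $b$, and hence $\mathcal L_2$-gain $|b|$, together with the noise filter

$$H(q)=\frac{1-2\rho\cos\omega\,q^{-1}+\rho^2q^{-2}}{1-2(1-\kappa)\rho\cos\omega\,q^{-1}+(1-2\kappa)\rho^2q^{-2}},\qquad\rho=1-\frac1N,\quad\kappa=\frac{\log N}{100N}.$$

This is the case $r=1$, $T=N$, $\delta=0$ of Appendix A. The spectrum is nearly flat outside a notch of width of order $(\log N)/N$. A tapered sinusoid placed in the notch estimates the $\mathcal L_2$-gain with mean-square error $O((\log N)^{-2})$. For every adaptive scheme there are a notch position $\omega$ and a gain $b\in\{0,1/16\}$ for which the mean-square error is at least $2^{-12}$.

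## VII. Conclusion

The oracle property of adaptive input design cannot be made uniform over Gaussian ARMA noise models with at least two poles and two zeros, even up to a constant factor. For FIR plants started from rest we have found the exact order of the loss. For a single gain in arbitrary stationary Gaussian noise we have found the order of the exponent in the loss, and the length needed to remove it. The constants are not optimized, and plants with unknown poles are not treated.

## Appendix A. Proof of Theorem 4.1

Steps 1–3 assume $r\ge1$. For $r=0$ take $H=1$ and go to Step 4.

**Step 1: the filters.** Put $d=\max(\delta,1/N)$, $\rho=1-d$ and $\kappa=(\log N)/(100rT)$. Note that $r\kappa\le1/4$. For $\omega\in[\pi/6,5\pi/6]$ define

$$w_\pm=\rho e^{\pm i\omega}z^{-1},\qquad S=\frac{w_+}{1-w_+}+\frac{w_-}{1-w_-},\qquad H_\omega=(1+\kappa S)^{-r}.$$

For $|z|>\rho$ we have $\operatorname{Re}S\ge-1$, and so

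$$|H_\omega(z)|\le(1-\kappa)^{-r}.\tag{4}$$

Thus $H_\omega$ is a real filter of orders $(2r,2r)$ with $H_\omega(\infty)=1$. Its zeros are $\rho e^{\pm i\omega}$, and its poles lie in $|z|\le\rho$.

Let $\mathbf H$ be the $T\times T$ lower triangular Toeplitz matrix of $H_\omega$. Under either initialization, $R_T$ lies between $\mathbf H\mathbf H^\top$ and the stationary covariance matrix. Hence $\det R_T\ge1$ and $R_T\le(1-\kappa)^{-2r}I$. It follows that

$$\mathrm{KL}\big(\mathcal N(0,R_T)\,\|\,\mathcal N(0,I)\big)\le\frac T2\big((1-\kappa)^{-2r}-1\big)\le2r\kappa T=0.02\log N.\tag{5}$$

**Step 2: proof of (a).** On the unit circle put $X=|1-w_+|$. We claim that $|1+\kappa S|^{-1}\le8X/\kappa$. If $X\ge\kappa/4$, this follows from (4). If $X<\kappa/4$, then $|1-w_-|\ge2\rho\sin\omega-X\ge\kappa$, and

$$|1+\kappa S|=\Big|1-2\kappa+\frac\kappa{1-w_+}+\frac\kappa{1-w_-}\Big|\ge\frac\kappa X-2\ge\frac\kappa{2X}.$$

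Let $n=\lfloor N/(r+1)\rfloor\ge N/(4r)$ and $P(x)=\sum_{l=0}^{n-1}e^{-ilx}$. Define $g$ by $\tilde g(\nu)=P(\nu-\omega)^{r+1}$. It has length at most $N$, so Cauchy–Schwarz gives $|g|^2\ge n^{2r+2}/N$. At $z=e^{i\nu}$ we have $X|P(\nu-\omega)|\le2+dn$. Therefore

$$\lambda_N\le\frac1{2\pi|g|^2}\int|\tilde g|^2|H_\omega|^2\,d\nu\le\frac Nn\Big(\frac8\kappa\Big)^{2r}\Big(\frac2n+d\Big)^{2r}\le\Big(\frac{144(r+N\delta)}{N\kappa}\Big)^{2r}.$$

The last step uses $N/n\le4^r$ and $2/n+d\le9(r+N\delta)/N$. This proves (a) for every $\omega\in[\pi/6,5\pi/6]$.

**Step 3: the generator misses some notch.** Divide $[\pi/6,5\pi/6]$ into $M=\lfloor\sqrt N\rfloor$ equal intervals. Let $H_j$ be the filter whose $\omega$ is the midpoint of interval $j$. We use the inequality $|1-\rho e^{ix}|\ge2\rho|x|/\pi$ for $|x|\le\pi$. Outside interval $j$ and its mirror image it gives $|S|\le3M$, so there $|H_j|^{-2}\le e^{6r\kappa M}\le2$. On the whole circle $|S|\le2N$, so $|H_j|^{-2}\le e^{4r\kappa N}\le N^{0.04}$.

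Let $E_j$ be the event that interval $j$ and its mirror image carry more than a fraction $N^{-0.04}$ of the energy of $u=(u_0,\dots,u_{T-1})^\top$. Outside $E_j$, the covariance $R_T$ belonging to $H_j$ satisfies

$$u^\top R_T^{-1}u\le\frac1{2\pi}\int|\tilde u|^2|H_j|^{-2}\,d\nu\le3|u|^2.\tag{6}$$

Take $b=0$. Let $\mathbb Q$ and $\mathbb P_0$ be the joint laws of the seed and the outputs under white noise and under $H_j$, respectively. At most $N^{0.04}$ of the events $E_j$ occur at once, so we can fix $j$ with $\mathbb Q(E_j)\le N^{0.04}/M$. The binary data-processing inequality and (5) give, for large $N$,

$$\mathbb P_0(E_j)\le\frac{\mathrm{KL}(\mathbb P_0\|\mathbb Q)+\log2}{\log(1/\mathbb Q(E_j))}\le\frac1{16}.$$

**Step 4: proof of (b).** Write $R_T=GG^\top$ with $G$ lower triangular, and put $x=G^{-1}u$ and $\epsilon=G^{-1}y$. Then $\epsilon-bx$ is standard white noise, and $x_t$ is determined by the seed and $\epsilon_1,\dots,\epsilon_{t-1}$. By (2), (6) and Markov's inequality, $\mathbb P_0(|x|^2>48)\le1/8$. This also holds for $r=0$, where $x=u$.

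The likelihood ratio of $b=\beta:=1/16$ to $b=0$ is $Z=\exp(\beta x^\top\epsilon-\beta^2|x|^2/2)$. Define $Z'$ in the same way from $x_t'=x_t\mathbf 1\{\sum_{l\le t}x_l^2\le48\}$. Then $Z'$ is the density of a probability law, and $-\mathbb E_0\log Z'\le24\beta^2=3/32$. Also $Z=Z'$ when $|x|^2\le48$. Pinsker's inequality gives

$$\mathbb E_0\min(1,Z)\ge1-\sqrt{3/64}-\tfrac18>\tfrac12.$$

The left side is a lower bound on $\mathbb P_0(\hat b\ge1/32)+\mathbb P_\beta(\hat b<1/32)$ for every estimator. This proves (b). ∎

## Appendix B. Proof of Theorem 4.2

Write $\Xi=(1+\log N/(1+N\delta))^{2r}$.

**Lower bound.** Restrict the scheme to $\theta=(b,0,\dots,0)^\top$, and take the filter supplied by Theorem 4.1 with $T=N$. Let $g$ be a unit eigenvector of $R_N$ for $\lambda_N$. With the input $u_{t-1}=g_t$, the statistic $g^\top y$ is unbiased in the full model for some $a^\top\theta$ with $a_1=1$. Hence $V_N(a)\le\lambda_N$.

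On the submodel, $a^\top\hat\theta$ is an estimator of $b$, so its worst mean-square error is at least $2^{-12}$. Part (a) gives $\Pi_N\ge c(\log N/(1+N\delta))^{2r}$. The same argument with white noise gives $\Pi_N\ge2^{-12}$. Together these give $\Pi_N\ge c\,\Xi$.

The rest of this appendix proves the upper bound, in the notation of Section V-A.

**Step 1: the damped spectrum.** Put $\Phi(\omega)=\sigma^2|H(e^{i\omega}/\rho)|^2$. Let $\zeta$ run over the $p$ roots of $z^{p_c}C(z)$ and $z^{p_d}D(z)$, with multiplicity. Set $\epsilon_\zeta=1$ for zeros of $H$ and $\epsilon_\zeta=-1$ for poles. Then

$$\Phi(\omega)=\Phi_0\prod_\zeta d_\zeta(\omega)^{2\epsilon_\zeta},\qquad d_\zeta(\omega)=n_0|e^{i\omega}-\rho\zeta|,$$

where $\Phi_0$ does not depend on $\omega$. Every $d_\zeta$ is at least $n_0/N$, and for zeros $d_\zeta\ge c(1+N\delta)$. Since $d_\zeta$ is $n_0$-Lipschitz,

$$\Phi(\nu)^{\pm1}\le(1+N|\nu-\omega|)^{2p}\,\Phi(\omega)^{\pm1}.\tag{7}$$

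Let $\Sigma$ be the covariance matrix of $(\rho^tv_t)_{t\le N}$. This sequence is the output of $H(z/\rho)$ driven by $\rho^te_t$, and $1/16\le\rho^{2t}\le1$. Parseval's formula gives, for $g\in\mathbb C^N$,

$$g^*\Sigma g\le\frac1{2\pi}\int|\tilde g|^2\Phi,\qquad g^*\Sigma^{-1}g\le\frac{16}{2\pi}\int\frac{|\tilde g|^2}{\Phi}.\tag{8}$$

Next take $\Delta\in\mathbb R^{p_b}$ and a pair $(u,w)$ admissible in (3). Put $x_t=\sum_l\Delta_lu_{t-l}$. Then $a^\top\Delta=w^\top x$, so $(a^\top\Delta)^2\le(w^\top R_Nw)(x^\top R_N^{-1}x)$. The last factor equals $\sigma^{-2}\sum_{t\le N}(H^{-1}x)_t^2$. Inserting the weights $\rho^{2t}$ as before yields

$$(a^\top\Delta)^2\le16\,V_N(a)\max_{0\le\omega\le\pi}\frac{|B_\Delta(\omega)|^2}{\Phi(\omega)}.\tag{9}$$

**Step 2: the tapered coefficients.** The sequence $f_t^2$ contains only the harmonics $2\pi l/n$ with $|l|\le2p+2$, while $\pi/n_0=(2p+3)\,2\pi/n$. Hence the vectors $g_j=(\sqrt2f_t\cos\omega_jt)_t$ are orthonormal. For the same reason $\tilde f(2\omega_j)=0$.

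Summation by parts $2p+2$ times gives $|\tilde f(x)|\le K\sqrt N(1+N|x|)^{-2p-2}$. For $g=\sum_j\alpha_jg_j$, Cauchy–Schwarz then gives

$$|\tilde g(\nu)|^2\le KN\sum_{j,\pm}\alpha_j^2\,(1+N|\nu\mp\omega_j|)^{-2p-2}.$$

Let $G$ have the columns $g_j$, padded with zeros. By (7) and (8), $G^\top\Sigma^{\pm1}G\le K\operatorname{diag}(\Phi(\omega_j)^{\pm1})$. Orthonormality implies $(G^\top\Sigma G)^{-1}\le G^\top\Sigma^{-1}G$. Thus the Gaussian vector $(Z_j/\Phi(\omega_j)^{1/2})_j$ has covariance between $cI$ and $KI$.

The density of any $l$ of its coordinates is therefore at most $K^l$ times that of $\mathcal N(0,KI)$. Consequently, for $x\ge1$, the probability that $l$ given ratios $Z_j^2/\Phi(\omega_j)$ all lie outside $(1/x,x)$ is at most $(K/x)^{l/2}$.

**Step 3: the medians.** For a cell $I$ of size $m$, with $\omega_I$ the midpoint of its arc, define

$$\Lambda(I)=\Phi_0\prod_\zeta\big(m+d_\zeta(\omega_I)\big)^{2\epsilon_\zeta}.$$

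Replacing $\omega_I$ by another point $\omega$ of the arc changes this by a bounded factor. In particular,

$$\Lambda(I)\le K\Phi(\omega)\prod_{\text{zeros}}\big(1+m/d_\zeta(\omega)\big)^2.\tag{10}$$

Comparing chords with arcs gives

$$d_\zeta(\omega_j)+d_\zeta(\omega_{j'})\ge2|j-j'|.\tag{11}$$

So at most $m/8+p\le m/4$ indices $j\in I$ have $d_\zeta(\omega_j)\le m/(8p+8)$ for some $\zeta$. All other indices have $\Phi(\omega_j)\asymp\Lambda(I)$.

Put $X_I=\max\{\hat\Lambda(I)/\Lambda(I),\,\Lambda(I)/\hat\Lambda(I)\}$. If $X_I>x$, then $m/4$ of these other indices have $Z_j^2/\Lambda(I)\notin(1/x,x)$. Step 2 and a union bound over at most $2^m$ subsets give $\mathbb P(X_I>x)\le(K/x)^{m/8}$. Hence there is a constant $x_0\ge1$ such that

$$\mathbb P(X_I>x_0x)\le e^{-m}x^{-m/8},\qquad x\ge1.\tag{12}$$

Say that $I$ has a *gap* at a point $\omega$ of its arc if no $d_\zeta(\omega)$ lies in $(m,2^km)$. The *excess* $\chi$ is the sum of $\epsilon_\zeta$ over the roots with $d_\zeta(\omega)\le m$. When there is a gap, $\Lambda(I^{(k)})/\Lambda(I)$ is within a factor $K_2$ of $4^{k\chi}$, where $K_2\ge1$ does not depend on $k$.

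Set $\gamma=K_2x_0^2$ and choose $k$ with $2^k>\gamma$. If $I$ has a gap and $X_I,X_{I^{(k)}}\le x_0$, then

$$\chi=0\ \Rightarrow\ \hat\Lambda(I^{(k)})\le\gamma\hat\Lambda(I),\qquad\chi\ge1\ \Rightarrow\ \hat\Lambda(I^{(k)})>\gamma\hat\Lambda(I).\tag{13}$$

We take $N$ so large that $m_0\le m_1$ and $2^{(p+1)k}m_1\le n_0$. All cells used below then exist.

**Step 4: few small cells are visited.** Put $Y_I=\max_{0\le i\le(p+1)k}X_{I^{(i)}}$. Since $m_0\ge128$, (12) gives

$$\mathbb E\big[Y_I^{12}\,\mathbf 1\{Y_I>x_0\}\big]\le Ke^{-|I|}.\tag{14}$$

For $I$ of size $m<m_1$, let $D_I$ be the least of $n_0\omega_I$, $n_0(\pi-\omega_I)$ and the numbers $d_\zeta(\omega_I)$. Put $K_3=4\cdot2^{(p+1)k}$.

Suppose $D_I\ge2K_3m$. Let $I'\supsetneq I$ be the largest cell with $|I'|\le\min(m_1,D_I/K_3)$. None of $I'^{(0)},\dots,I'^{(pk)}$ is a first or last cell, and each has a gap with zero excess at $\omega_I$. By (13), $I'$ can be split only if $Y_{I'}>x_0$. Therefore

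$$\mathbb P(I\text{ is visited})\le K\big(e^{-m_1}+e^{-D_I/(2K_3)}\big).$$

For $x\ge1$, at most $Kx$ cells of size $m$ have $D_I\le xm$. Since $m_1\ge4\log N$, it follows that

$$\sum_{|I|=m}\mathbb P(I\text{ is visited})^{1/2}\le K,\qquad m<m_1.$$

Define

$$U=x_0+\max_{I\text{ visited}}|I|^{2p}\,Y_I\,\mathbf 1\{Y_I>x_0\}.$$

Then $X_I\le U$ for every visited cell. Bounding the sixth power of the maximum by a sum, and using Cauchy–Schwarz and (14), we get

$$\mathbb EU^6\le K+K\sum_{m<m_1}m^{12p}e^{-m/2}+Kn_0m_1^{12p}e^{-m_1/2}\le K.\tag{15}$$

**Step 5: a leaf hides at most $r$ zeros.** We claim that for every leaf $I$ and every $\omega$ in its arc,

$$\Lambda(I)\le KU\,\Xi\,\Phi(\omega).\tag{16}$$

Let $m=|I|$. If $m=m_0$ or $Y_I>x_0$, the claim follows from (10), because $m^{2p}\le KU$.

Otherwise none of $I^{(0)},\dots,I^{(pk)}$ is marked. There are only $p$ roots, so one of the $p+1$ cells $I^{(ik)}$, $0\le i\le p$, has a gap at $\omega$. Let $m'\ge m$ be its size. By (13) its excess is at most zero. Thus the roots with $d_\zeta(\omega)\le m'$ include at least as many poles as zeros.

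This cell is neither first nor last, so $\sin\omega\ge2m'/n_0$. The roots just mentioned therefore lie in the open upper half-plane. Since $C$ and $D$ are real, they include at most $p_c/2$ zeros and at most $p_d/2$ poles, and hence at most $r$ zeros.

In (10), each of these zeros contributes at most $(1+Km_1/(1+N\delta))^2$. Every other zero contributes at most $4$. This proves (16).

**Step 6: the measurement errors.** Since $\tilde f(2\omega_j)=0$, we have $\hat B_j=B_\theta(\omega_j)+\eta_j$, where $\eta_j$ is linear in the noise. For a fixed frequency and a fixed time slot, (7), (8) and $\sum_tf_t\asymp\sqrt N$ give $\mathbb E|\eta_j|^2\le K\Phi(\omega_j)$.

The frequencies actually used depend on $e_1,\dots,e_n$. To allow for this, write $\eta_j=\eta_j'+\eta_j''$, where $\eta_j'$ comes from these innovations and $\eta_j''$ from the later ones. Both parts obey the same variance bound.

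The family $(\eta_j'')$ is independent of the selection. The family $(\eta_j')$ is linear in the state of the noise filter at time $n$, which has dimension at most $p$. Hence $|\eta_j'|^2\le K\Phi(\omega_j)|\xi|^2$ for all frequencies and slots at once, with a single standard normal vector $\xi$ of dimension at most $p$.

There are at most $p_bm_0$ bursts. The maximum $W$ of $|\eta_j|^2/\Phi(\omega_j)$ over these bursts therefore satisfies $\mathbb EW^2\le K$.

**Step 7: the estimate.** By (11), each pole has $d_\zeta(\omega_j)<|I|/m_0$ for at most one $j\in F(I)$. So $\Phi(\omega_j)\le K\Lambda(I)$ for all but $p$ indices of $F(I)$. This gives $Q_I(\theta)\le KUW$ for every $I\in\mathcal I$. By minimality the same bound holds for $Q_I(\hat\theta)$.

Put $\Delta=\hat\theta-\theta$. For each $I\in\mathcal I$, the inequality

$$|B_\Delta(\omega)|^2\le KUW\hat\Lambda(I)\tag{17}$$

now holds at $m_0-2p\ge p_b$ or more of the points $\omega_j$, $j\in F(I)$. These points are separated by a fixed fraction of the arc, and $e^{i\omega}B_\Delta(\omega)$ is a polynomial in $e^{-i\omega}$ of degree less than $p_b$. Lagrange interpolation extends (17) to the whole arc. The same interpolation bound shows that the criterion in step 6) of the algorithm is coercive, so its minimum exists.

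By Cramer's rule, each linear form in step 4) of the algorithm is a combination of the selected forms with coefficients of modulus at most one. Hence (17) holds on $F(I)$ for every leaf $I$, and by interpolation on the arc of every leaf.

These arcs cover $[0,\pi]$. Combining (16), (17) and $\hat\Lambda(I)\le U\Lambda(I)$ gives $|B_\Delta|^2\le KU^3W\,\Xi\,\Phi$ throughout. Finally, (9), (15) and Cauchy–Schwarz give $\mathbb E(a^\top\Delta)^2\le K\,\Xi\,V_N(a)$. ∎

## Appendix C. Proofs of Theorem 4.3 and Corollary 4.1

**Lower bound.** Apply the stationary case of Theorem 4.1 with $\delta=0$ and $r=\lfloor\sqrt{N\log N/(eK_0T)}\rfloor$. Part (a) gives $\lambda_N\le e^{-2r}$. Part (b) then gives $\Pi(N,T)\ge2^{-10}e^{2r}$, which is the required bound.

For the upper bound we use the notation of Section V-B. Fix any $\lambda>\lambda_N$. The algorithm does not depend on $\lambda$, so we may let $\lambda\downarrow\lambda_N$ at the end. Put $\varepsilon=e^{-6s}$. We have $sm\ge\log N$, and $L\le N^2$ for large $N$.

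**Lemma C.1.** Some filter $w$ that is feasible in step 2) of Algorithm 5.2 satisfies $\mathbb E|(w*v)_t|^2\le\lambda$.

*Proof:* Let $\mu$ be the spectral measure of $v$, and let $g$ be a unit eigenvector of $R_N$ for $\lambda_N$. Let $w^\omega$ be the full convolution of $g$ with $(e^{il\omega}/\sqrt N)_{0\le l<N}$. Its length is less than $n$. The averages over $\omega$ of

$$|w^\omega|^2,\qquad\int|\tilde w^\omega|^2d\mu,\qquad|\tilde w^\omega(\omega)|^2$$

are $1$, $\lambda_N$ and $N$, respectively. Hence for some $\omega$,

$$|\tilde w^\omega(\omega)|^2\ge\frac N2\Big(|w^\omega|^2+\frac1\lambda\int|\tilde w^\omega|^2d\mu\Big).$$

Scale $w^\omega$ so that the bracket equals one. Conjugate it, if necessary, to move $\omega$ into $[0,\pi]$. ∎

**Lemma C.2.** $|\tilde w^1(\nu_j)|\ge\varepsilon\sqrt n$ for all $j\in\hat S$.

*Proof:* Suppose not. Then at least $m=sJ$ grid points of the band have $|\tilde w^1|<\varepsilon\sqrt n$. The band has length $h=4\pi m/L\le s/(10n)$. Taking every $J$th of these points gives $s$ nodes with gaps at least $h/(2s)$. At $\omega^1$, the moduli of the Lagrange basis polynomials for these nodes sum to at most

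$$\sum_{i=1}^s\frac{(2s)^{s-1}}{(i-1)!\,(s-i)!}=\frac{(4s)^{s-1}}{(s-1)!}\le e^{4s}.$$

Let $\phi=\operatorname{Re}(e^{i\psi}\tilde w^1)/\sqrt n$, with $\psi$ chosen so that $\phi(\omega^1)\ge1/2$. Its $s$th derivative is bounded by $n^s$. The interpolation formula with remainder gives

$$\frac12\le\varepsilon e^{4s}+\frac{(nh)^s}{s!}\le e^{-2}+\frac e{10}<\frac12,$$

a contradiction. ∎

**Lemma C.3.** Let $w,w'\in\mathbb C^d$ have norm at most one. Let $x,x'$ be records of length $L+2d-2$ with $x_t-x_t'=L^{-1/2}\sum_\nu\alpha_\nu e^{i\nu t}$, where $\nu$ runs over the points $\pm\nu_j$. Then

$$\sum_\nu|\tilde w(\nu)\tilde w'(\nu)\alpha_\nu|^2\le d\,\big(|w*x|+|w'*x'|\big)^2.$$

*Proof:* The exponentials are orthogonal on any $L$ consecutive times, so the left side equals $|w*w'*(x-x')|^2$. This vector equals $w'*(w*x)-w*(w'*x')$, and each filter has operator norm at most $\sqrt d$. ∎

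**Step 1: the first record lies in a small set.** For the analysis only, add independent Gaussian white noise of variance $\lambda$ to the first record. Call the result $\bar v$. Its covariance matrix is $\bar R=R_\ell+\lambda I$.

Filtering the first record by a filter of length $n$ gives at most $2L$ outputs. By Lemma C.1 and Markov's inequality, $|w^1*v|^2\le200L\lambda$ with probability at least $0.99$. The same holds for the added noise, because it is independent of $w^1$.

For a set $S$ of $m$ indices in one band, define the closed set

$$\mathcal K_S=\Big\{x\in\mathbb R^\ell:\ \exists\,w\in\mathbb C^n\text{ with }|w|\le1,\ \min_{j\in S}|\tilde w(\nu_j)|\ge\varepsilon\sqrt n,\ |w*x|^2\le800L\lambda\Big\}.$$

By Lemma C.2, $\bar v\in\mathcal K_{\hat S}$ with probability at least $0.98$.

**Step 2: most selected frequencies are quiet.** Let $a_j=(\sqrt{2/L}\cos\nu_jt)_{t\le\ell}$. Call $j$ *noisy* if $a_j^\top\bar R^{-1}a_j<1/(A\lambda)$, and *quiet* otherwise.

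Fix a set $S$ that contains $l\ge m/20$ noisy indices. Let $G$ have the corresponding vectors $a_j$ as columns, and put

$$\Gamma=G^\top\bar R^{-1}G,\qquad\alpha=\Gamma^{-1}G^\top\bar R^{-1}\bar v.$$

Then $\alpha\sim\mathcal N(0,\Gamma^{-1})$ is independent of $\bar v-G\alpha$. Hadamard's inequality gives $\det\Gamma\le(A\lambda)^{-l}$, so the density of $\alpha$ is at most $(2\pi A\lambda)^{-l/2}$.

Condition on $\bar v-G\alpha$. If two values $\alpha,\alpha'$ both put $\bar v$ in $\mathcal K_S$, then Lemma C.3 gives

$$\tfrac12\varepsilon^4n^2|\alpha-\alpha'|^2\le3200\,nL\lambda.$$

Since $L/n=128J\le2560\,l$, all such values lie in one ball of squared radius $Kl\varepsilon^{-4}\lambda$. A ball of radius $\varrho$ in $\mathbb R^l$ has volume at most $(2\pi e\varrho^2/l)^{l/2}$. Hence

$$\mathbb P(\bar v\in\mathcal K_S)\le(K\varepsilon^{-4}/A)^{l/2}\le e^{-10sm},$$

once $K_1$ is chosen so that $K\varepsilon^{-4}/A\le e^{-400s}$ for all $s\ge1$.

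There are at most $L4^m$ sets $S$, and $L4^me^{-10sm}\le N^{-6}$. Together with Step 1, this shows that the index drawn by the algorithm is quiet with probability at least $1-0.02-N^{-6}-0.05$.

**Step 3: a good filter for the second record.** Put $h_j=(\lambda/2)\bar R^{-1}a_j$. The vectors $a_j$ are orthonormal on any $L$ consecutive times and $\ell\le2L$, so their Gram matrix is at most $2I$. In particular $|h_j|\le1$. For quiet $j$,

$$|\tilde h_j(\nu_j)|\ge\sqrt{L/2}\;h_j^\top a_j\ge\sqrt L/(3A).$$

Thus $h_j$ is feasible in step 5) of the algorithm.

We must bound its output although $j$ depends on the noise. By stationarity and $\bar R^{-1}R_\ell\bar R^{-1}\le\lambda^{-1}I$, the vector $((h_j*v)_t)_j$ has covariance at most $\lambda I$ at every time $t$.

For a fixed band, let $Q_t$ be the sum of $(h_j*v)_t^2$ over its $2m$ indices. Then $\mathbb E\exp(Q_t/(4\lambda))\le2^m$. By Jensen's inequality, the time average $\bar Q$ of $Q_t$ over the second record obeys the same bound. Hence $\bar Q\le40sm\lambda$ for all bands at once, except with probability at most $L2^me^{-10sm}\le N^{-6}$.

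Given the entire noise sequence, $j$ is uniform on $\hat S$. Also, $h_j*v$ has at most $3L$ entries on the second record. Markov's inequality therefore gives

$$|h_j*v|^2\le12000\,sL\lambda,\tag{18}$$

except with a further probability of at most $0.01$.

**Step 4: the estimate.** With probability at least $0.92-2N^{-6}\ge0.9$, the drawn index is quiet and (18) holds. The pair $(b,h_j)$ is then feasible in step 5), so the minimum there is at most $|h_j*v|$.

Apply Lemma C.3 with $d=\ell$ to the records $y-bx$ and $y-\hat bx$, using $h_j$ and the minimizing filter. Keeping only the term $\nu=\nu_j$ gives

$$\Big(\frac L{9A^2}\Big)^2\frac L{4\ell'}\,(\hat b-b)^2\le4\ell\,|h_j*v|^2.$$

By (18), $(\hat b-b)^2\le KA^4s\lambda\le e^{Ks}\lambda$. Since $s\le2+\sqrt{2200N\log N/T}$, Theorem 4.3 follows. ∎

**Proof of Corollary 4.1.** By Remark 2.1, the guarantee is possible if $\Pi(N,T)<T/N$ and impossible if $\Pi(N,T)>T/N$. Lengths $T<N$ are excluded, because then $\Pi(N,T)\ge\Pi(N,N)>1$ for large $N$.

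For $T\ge N$ write $T=xN\log N/(\log\log N)^2$. The two bounds of Theorem 4.3 become $c(\log N)^{c/\sqrt x}$ and $K(\log N)^{K/\sqrt x}$. For large $N$, the first exceeds $T/N$ whenever $x$ is below a small absolute constant. The second is less than $T/N$ when $x$ is a sufficiently large absolute constant. ∎
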